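\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\mF}{\mathcal F}
\newcommand{\mX}{\mathcal X}
\newcommand{\mK}{\mathcal K}
\newcommand{\mV}{\mathcal V}
\newcommand{\mB}{\mathcal B}
\newcommand{\M}{\mathfrak M}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cen}{cen}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Beyond Double Robustness: Minimax Direct Learning of the Conditional Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
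\maketitle

\begin{abstract}
\noindent
Learning how a treatment effect varies across individuals from observational data usually requires working models for the propensity score and the main effect. Doubly robust estimators of the Conditional Average Treatment Effect (CATE), such as RD-Learning, are consistent when one of these models is correct. We show that neither has to be correct if outcomes are bounded and the noise has the same conditional law in every arm. This law may be unknown and may vary arbitrarily with the covariates. For any fixed number of arms, we determine the minimax prediction error up to constants in terms of the two nuisance errors, the complexity and approximation error of the function space, and the discrepancy between the noise laws. The familiar product of nuisance errors corresponds to unrestricted noise. When both models are wrong and the noise law is common, the minimax error over $L_1$ balls and kernel balls decays like an inverse squared logarithm, and we find its exact constant. A logarithmic rate of the same order is attainable in polynomial time.
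\end{abstract}

\section{Introduction}

Treatment decisions in medicine and public policy depend on how the benefit of a treatment changes with individual characteristics. The Conditional Average Treatment Effect (CATE) describes this dependence. It is often much simpler than the propensity score or the main effect, so one would like to learn it without modeling those functions correctly.

Direct learning methods \citep{tian,qi} fit the CATE without fitting each arm separately, but they rely on the propensity score. \citet{meng} introduced RD-Learning, which is consistent if either the propensity score or the main effect is correctly specified; see also \citet{mo}. Suppose the inverse propensity scores and the main effect are fitted with uniform errors $r_p$ and $r_m$. Their bound on the prediction error then contains a nuisance term of order $\min\{r_p,r_m^2\}$.

Orthogonal learning gives second-order nuisance terms, of which the best is the product of the two squared errors \citep{nie,foster,kennedy}. For average effects, this product cannot be improved when only the accuracy of the fits is known \citep{bkw,jin}. First-order debiasing remains optimal for a constant effect of a binary treatment \citep{jms}. Faster rates have been obtained from smoothness \citep{kbrw,bonvini,hou,liu}, from learnable nuisance classes \citep{gu,hu}, and from independent non-Gaussian noise in the treatment \citep{jms}. None of these results gives consistency for a discrete treatment when both nuisance functions are unstructured and both fits are wrong. Without some further restriction, uniform consistency is impossible there \citep{rr}.

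Our first contribution is to show that a restriction on the outcome noise is enough, and to measure its value. Let $\gamma$ and $r$ be the errors of the propensity score and the main effect. Let $\tau_n$ and $d$ be the estimation and approximation errors of the function space, and let $\omega$ measure how much the noise law differs between arms. We prove that the minimax prediction error has order
\begin{equation}\label{rate}
\tau_n+d+\gamma^2\min\left\{r^2,\ \frac{1}{\log^2\{e+\gamma^2/(\tau_n+d+\omega)\}}\right\}.
\end{equation}
With unrestricted noise this is the product rate. When $\tau_n+d+\omega\to0$, it tends to zero even if $\gamma$ and $r$ stay fixed. The case $\omega=0$ includes the usual additive model in which the potential outcomes share one noise variable. We call the method Tail-Robust Direct Learning (TRD-Learning).

Our second contribution is an exact asymptotic minimax result. With $k$ arms, $d=\omega=0$ and both working models wrong, the minimax error is
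\[
(1+o(1))\,\frac{\lfloor k^2/4\rfloor}{k}\,\frac{\gamma^2}{\log^2\{n/\log(2p)\}}
\]
for an $L_1$ ball in dimension $p$. For a kernel ball the denominator is $\log^2n$. Thirdly, we give a polynomial-time estimator with error $O(1/\log^2n)$.

The idea that tails identify a location shift under selection is not new. It underlies identification at infinity \citep{chamberlain,dm}, tests with infinite design sensitivity \citep{howard}, and the extreme-based estimator of \citet{wang}. The closest rate results we know are those of \citet{ma} and \citet{verchand}, who obtain logarithmic rates for Gaussian means and Gaussian linear regression under bounded selection bias. In our problem the noise law is unknown and changes with the covariates, the target is a function, and the rate depends jointly on both nuisance errors. Our aggregation step is a Kullback--Leibler variant of the prediction market of \citet{appel}. The polynomial-time estimator uses defensive forecasting \citep{vovk}.

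Section \ref{sec:back} sets up the problem. Section \ref{sec:trd} develops TRD-Learning and the rate \eqref{rate}. Section \ref{sec:common} treats a common noise law, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Notations and Background}\label{sec:back}

We observe $n\ge2$ independent copies of $(X,A,Y)$, with covariate $X\in\mX$, treatment $A\in\{1,\dots,k\}$, $k\ge2$, and outcome $Y=Y^*(A)$. Let $p_j(x)=\Pp(A=j\mid X=x)$ and write
\begin{equation}\label{model}
Y=m(X)+\delta_A(X)+\epsilon,\qquad \sum_{j=1}^k\delta_j(x)=0,\qquad \E(\epsilon\mid X,A)=0.
\end{equation}
Here $m$ is the main effect and $\delta=(\delta_1,\dots,\delta_k)$ is the treatment effect. The prediction error of an estimator is $\PE(\hat\delta)=\int|\hat\delta-\delta|^2\,dP_X$, where $|\cdot|$ is the Euclidean norm.

We are given fits $\hat m$ and $\hat p_1,\dots,\hat p_k$ with $\sum_j\hat p_j=1$. They are treated as fixed functions, for example because they come from a separate sample. Put $R=Y-\hat m(X)$ and $w_j=p_j/\hat p_j$.

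For $v\in\R^k$, let $\osc(v)=\max_jv_j-\min_jv_j$, and let $\cen(v)$ be the projection of $v$ onto $\R_0^k=\{v:\sum_jv_j=0\}$. The convex function $|\cen(v)|^2$ is maximized over a cube at a vertex, so
\begin{equation}\label{ak}
|v|^2\le a_k\osc(v)^2\quad\text{for }v\in\R^k_0,\qquad a_k=\lfloor k^2/4\rfloor/k.
\end{equation}

\begin{assumption}\label{a1}
For every $j$, $Y^*(j)\perp A\mid X$ and $\hat p_j\ge c_0>0$. Moreover, $|R|\le1$.
\end{assumption}

\begin{assumption}\label{a2}
$\osc(\log w(X))\le\gamma$ almost surely, and $\E\{m(X)-\hat m(X)\}^2\le r^2$.
\end{assumption}

After rescaling the outcome, these follow from Assumptions 1--3 of \citet{meng}. Indeed, $|\hat p_j^{-1}-p_j^{-1}|\le r_p$ implies $w_j,w_j^{-1}\le1+r_p$, so one may take $\gamma=2\log(1+r_p)$ and $r=r_m$. Overlap alone gives a finite $\gamma$. Since $\sum_j\hat p_jw_j=1$, we have $e^{-\gamma}\le w_j\le e^\gamma$.

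Let $\mF$ be a space of functions from $\mX$ to $\R_0^k$. Let $\nu_{j,x}$ be the law of $\epsilon$ given $X=x$ and $A=j$, and let $W_2$ be the quadratic Wasserstein distance.

\begin{assumption}\label{a3}
Some $f\in\mF$ satisfies $\E|f(X)-\delta(X)|^2\le d$, and $\E\max_{j,l}W_2^2(\nu_{j,X},\nu_{l,X})\le\omega$.
\end{assumption}

Each $\nu_{j,x}$ has mean zero and variance at most one, so $\omega=2$ imposes no restriction. At the other end, suppose $Y^*(j)=m(X)+\delta_j(X)+\epsilon$ with a single noise variable. Then unconfoundedness gives $\omega=0$. \citet{meng} impose only moment conditions on $\epsilon$, so a small $\omega$ is an additional assumption relative to their theorems.

We take $\gamma\in[0,\gamma_0]$ for an arbitrary fixed $\gamma_0>0$, and $r\in[0,1]$, $d\in[0,k]$, $\omega\in[0,2]$. The minimax risk is
\[
\M_n=\inf_{\hat\delta}\sup_P\E\,\PE(\hat\delta),
\]
where $P$ ranges over all distributions satisfying Assumptions \ref{a1}--\ref{a3}, with any covariate law. The results hold for every pair of fits. Constants $c,C$ and those implicit in $\lesssim$ depend only on $k,c_0,\gamma_0$ and the constants in Assumptions \ref{a4} and \ref{a5} below.

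\section{TRD-Learning}\label{sec:trd}

We explain the idea with two arms, define the estimators for $k$ arms, and then state their risk.

\subsection{TRD-Learning in the Binary Case}

Suppose $k=2$ and $\omega=0$. Weight each observation exponentially in its outcome, as in reward-weighted regression \citep{peters}. For $\lambda>0$,
\begin{equation}\label{tilt}
z_j(x):=\E\left[\frac{\one(A=j)}{\hat p_j(X)}e^{\lambda R}\,\Big|\,X=x\right]=w_j(x)\,e^{\lambda\delta_j(x)}M_\lambda(x),
\end{equation}
where $M_\lambda(x)=\E[e^{\lambda\{m(X)-\hat m(X)+\epsilon\}}\mid X=x]$ does not depend on $j$. Hence
\[
\left|\lambda^{-1}\log\{z_1(x)/z_2(x)\}-\{\delta_1(x)-\delta_2(x)\}\right|\le\gamma/\lambda.
\]
The main effect cancels, and the propensity error is divided by $\lambda$.

The function $z$ cannot be estimated, because $w$ and $M_\lambda$ are arbitrary. However, \eqref{tilt} places $z(x)$ in a convex cone determined by $\delta(x)$. It is enough to predict some point near that cone. We will see that this task is governed by the complexity of $\mF$ alone.

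\subsection{TRD-Learning in the Multi-arm Case}\label{sec:multi}

Let $N=n+1$. A \emph{sequential rule} sees covariates $x_1,\dots,x_N$. In round $i$ it outputs $f_i\in\R_0^k$, using only the treatments and outcomes of earlier rounds. Such a rule defines an estimator as follows. Given $x$, run it up to round $i$ on the list $(X_1,\dots,X_{i-1},x,X_i,\dots,X_n)$. Let $\hat\delta(x)$ be the average of the outputs $f_i$ over $i\le N$ and over any auxiliary randomization.

A \emph{$\zeta$-cover} is a finite set of sequences $(v_i)_{i\le N}$ in $\R_0^k$ such that each $f\in\mF$ satisfies $N^{-1}\sum_i|f(x_i)-v_i|^2\le\zeta^2$ for one of them. A \emph{uniform $\zeta$-cover} requires $\max_i|f(x_i)-v_i|\le\zeta$. Let $H_2(\zeta)$ and $H_\infty(\zeta)$ be the logarithms of their smallest sizes, maximized over $x_1,\dots,x_N$. As usual, covers are taken to be chosen measurably. Before using a cover, we project its entries onto $\mV=\{v\in\R_0^k:\osc(v)\le2\}$. This can only move them closer to $\delta(x_i)\in\mV$.

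\medskip\noindent\textbf{Aggregating convex sets.}
Let $O_i$ be a label in a finite set, computed from observation $i$. Suppose each expert $\theta$ in a finite set $\Theta$ announces a nonempty closed convex set $\mK_{\theta i}$ of laws for $O_i$. Start with unit weights, and let $\pi_{\theta i}$ be the normalized weights in round $i$. Forecast
\begin{equation}\label{agg}
q_i=\arg\min_q\left\{\sum_\theta\pi_{\theta i}\min_{Q\in\mK_{\theta i}}\KL(Q\|q)+\frac1N\KL(\Unif\|q)\right\}.
\end{equation}
Let $Q_{\theta i}$ attain the inner minimum at $q_i$. After seeing $O_i$, multiply the weight of $\theta$ by $Q_{\theta i}(O_i)/q_i(O_i)$.

\medskip\noindent\textbf{The tilted estimator $\hat\delta^\lambda$.}
The experts are the sequences $(v_{\theta i})$ of a smallest $\sqrt{\tau_n}$-cover, with $\tau_n$ as in Assumption \ref{a4}. Set $O_i=A_i$ with probability $\frac12e^{\lambda(R_i-3)}$, and $O_i=0$ otherwise. With $a=\frac12c_0e^{-\gamma_0-6\lambda}$, let
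\[
\mK_{\theta i}=\left\{Q:\ \min_{0\le j\le k}Q(j)\ge a,\quad \osc\left(\Big(\log\frac{Q(j)}{\hat p_j(x_i)}\Big)_{j=1}^k-\lambda v_{\theta i}\right)\le\gamma\right\}.
\]
The constraints are linear inequalities in $Q$. The output is
\[
f_i=\lambda^{-1}\cen\big((\log\{q_i(j)/\hat p_j(x_i)\})_{j=1}^k\big).
\]

\noindent\textbf{The untilted estimator $\hat\delta^0$.}
Use the same experts and the RD-Learning loss $\mathcal L_i(v)=(R_i-v_{A_i})^2/\hat p_{A_i}(x_i)$. Output the average of the $v_{\theta i}$ with weights proportional to $\exp\{-(c_0/18)\sum_{i'<i}\mathcal L_{i'}(v_{\theta i'})\}$.

\subsection{Theoretical Analysis of TRD-Learning}

\begin{assumption}\label{a4}
$\tau_n\in(0,1]$ satisfies $1+H_2(\sqrt{\tau_n})\le C_1n\tau_n$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a1}--\ref{a4}, for every $\lambda\ge1/48$,
\begin{align}
\E\,\PE(\hat\delta^0)&\lesssim\tau_n+d+\gamma^2r^2,\label{u0}\\
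\E\left(\osc\{\hat\delta^\lambda(X)-\delta(X)\}-\gamma/\lambda\right)_+^2&\lesssim e^{24\lambda}(\tau_n+d+\omega),\label{u1}
\end{align}
where $X$ is independent of the sample.
\end{theorem}

Bound \eqref{u0} is a product bound of the known kind. The new ingredient is \eqref{u1}, in which $r$ does not appear.

A matching lower bound requires $\mF$ to be as large as $\tau_n$ suggests. Let $\sigma_j=1$ for $j\le k/2$ and $\sigma_j=-1$ otherwise. Put $b=\cen(\sigma/2)$, so that $\osc(b)=1$ and $|b|^2=a_k$. Let $D(t)$ be the supremum of the integers $D$ with the following property: there are disjoint infinite sets $\mX_1,\dots,\mX_D$ such that, for every $\xi\in[-1,1]^D$, some $f\in\mF$ equals $\xi_ltb$ on $\mX_l$ for all $l$.

\begin{assumption}\label{a5}
There are $c_1,t_0,\alpha>0$ such that $D(t)\ge c_1n\tau_n\min\{1,(\tau_n/t^2)^\alpha\}$ for $0<t\le t_0$.
\end{assumption}

\begin{theorem}\label{thm:rate}
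Let $\ell=\log\{e+\gamma^2/(\tau_n+d+\omega)\}$. Under Assumption \ref{a4},
\[
\M_n\lesssim\tau_n+d+\gamma^2\min\{r^2,\ell^{-2}\},
\]
and one of $\hat\delta^0$ and $\hat\delta^{\ell/48}$ attains the bound. If Assumption \ref{a5} also holds, so does the reverse inequality. The lower bound remains true if we require $|m(X)-\hat m(X)|\le r$ almost surely.
\end{theorem}

\begin{remark}
Under Assumptions \ref{a4} and \ref{a5}, uniformly consistent estimation is possible exactly when $\tau_n+d\to0$ and $\min\{\gamma,r,\omega\}\to0$. Double robustness covers the routes $\gamma\to0$ and $r\to0$. The product rate is suboptimal when $r\ell\to\infty$. For example, take fixed $r>0$, $d=\omega=0$, $\tau_n=n^{-1/2}$ and $\gamma=n^{-u}$ with $0\le u<1/4$. Then the optimal error is smaller than the product rate by a factor of order $\log^2n$.
\end{remark}

The choice of estimator in Theorem \ref{thm:rate} uses the error levels. The next estimator does not. Compute $\hat\delta^\lambda$ with $\gamma_0$ in place of $\gamma$. Let $\tilde\delta^\lambda(x)$ be the projection of $\hat\delta^0(x)$ onto the ball with center $\hat\delta^\lambda(x)$ and radius $\sqrt{a_k}\gamma_0/\lambda$.

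\begin{corollary}\label{cor:one}
Under Assumptions \ref{a1}--\ref{a4}, for $\lambda\ge1/48$,
\[
\E\,\PE(\tilde\delta^\lambda)\lesssim e^{24\lambda}(\tau_n+d+\omega)+\min\{\gamma^2r^2,\lambda^{-2}\}.
\]
\end{corollary}

Suppose $d=\omega=0$ and $\tau_n\to0$. Fix a small $u>0$ and take $\lambda=(u/24)\log\tau_n^{-1}$. This single estimator has error $O(\tau_n^{1-u})$ if either working model is correct, and $O(\log^{-2}\tau_n^{-1})$ if neither is.

\subsubsection{Linear Function Space}

We use the angle-based coding of \citet{meng}. Let $W$ be the $k\times(k-1)$ matrix whose rows are the unit vertices of a regular simplex centered at zero. It maps $\R^{k-1}$ onto $\R_0^k$. For $\mX=[-1,1]^p$ and $s\ge1$, let
\[
\mF=\Big\{x\mapsto W(x^T\beta_l+\beta_{0l})_{l<k}:\ \sum_l\|\beta_l\|_1\le s\Big\},\qquad\Lambda=s^2\log(2p).
\]
We restrict the intercepts to $|\beta_{0l}|\le Cs$. This leaves Assumption \ref{a3} unchanged, since the best intercept for any given slopes has this size.

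\begin{corollary}\label{cor:lin}
If $\Lambda\le n$, the upper bound of Theorem \ref{thm:rate} holds with $\tau_n=s\sqrt{\log(2p)/n}$. The lower bound holds as well if $p\ge s^2n$ and $n$ exceeds a constant.
\end{corollary}

In our scaling, Theorem 3 of \citet{meng} is an almost sure bound of order
\[
s^2\sqrt{\frac{\log p}n}\,\log\frac n{\log p}+\min\{s^2r_p,r_m^2\}+d.
\]
Our bound is in expectation and holds at every sample size. Its first two terms are smaller even when $\omega=2$.

\subsubsection{Reproducing Kernel Hilbert Space}

Let $\mathcal H_K$ be a separable reproducing kernel Hilbert space with $K(x,x)\le B$, where $B\ge1$. For $s\ge1$, let
\[
\mF=\Big\{W(g_l+\beta_{0l})_{l<k}:\ \sum_l\|g_l\|_{\mathcal H_K}^2\le s^2\Big\},\qquad\Lambda=Bs^2,
\]
with $|\beta_{0l}|\le C\sqrt\Lambda$ for the same reason as before.

\begin{corollary}\label{cor:ker}
If $\Lambda\le n$, the upper bound of Theorem \ref{thm:rate} holds with $\tau_n=s\sqrt{B/n}$. The lower bound holds for the linear kernel on the unit ball of $\ell_2$, with $B=1$.
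\end{corollary}

\begin{remark}
Consistency does not require bounded outcomes. In either space, suppose that $d=\omega=0$, $\Lambda\le\sqrt n$, and $R$ has uniformly sub-Gaussian tails given $(X,A)$. Clip $R$ at a large multiple of $\sqrt{\log n}$. This changes $\delta$ and the noise laws by $O(n^{-1})$ in squared distance. After rescaling, Theorem \ref{thm:rate} gives prediction error $O(1/\log n)$.
\end{remark}

\section{Estimation with a Common Noise Law}\label{sec:common}

Throughout this section $d=\omega=0$, and $\mF$ is one of the two spaces above.

\subsection{The Exact Minimax Constant}

To reach the best constant, we replace the exponential weight by an average over both tails of the outcome. Fix $L\ge1$ and $\zeta$ with $1/\zeta$ a positive integer. Let $\tilde R$ be $R$ rounded to the nearest multiple of $\zeta$, and use the labels $O_i=(A_i,\tilde R_i)$. For a law $Q$ of the label and a sign $\varsigma\in\{+,-\}$, put
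\[
G_j^\varsigma(Q,u)=Q(A=j,\ \varsigma\tilde R>u)/\hat p_j(x_i).
\]
An expert is a sequence from a smallest uniform $\zeta$-cover, together with a number $\gamma'\in\{\zeta\gamma_0,2\zeta\gamma_0,\dots,\gamma_0\}$. If its current entry is $v$, it announces the set of all $Q$ such that
\begin{equation}\label{tailset}
G_j^\varsigma(Q,u+\varsigma v_j+4\zeta)\le e^{\gamma'}G_l^\varsigma(Q,u+\varsigma v_l)\quad\text{for all }j,l,\varsigma\text{ and }u\in\R.
\end{equation}
Let $\psi(y)$ be $1+(\log y+2\gamma_0+1)/L$ clipped to $[0,1]$, with $\psi(0)=0$. Aggregate by \eqref{agg} and output $f_i=\cen(T(q_i))$, where
\[
T_j(Q)=\frac12\int_{-1}^1\big\{\psi(G_j^+(Q,u))-\psi(G_j^-(Q,u))\big\}\,du.
\]
With $L_n=\log(n/\Lambda)$, let $\hat\delta^*$ be this estimator for $\zeta=1/\lceil L_n^2\rceil$ and $L=L_n-9\log L_n$. It uses neither $\gamma$ nor $r$.

\begin{theorem}\label{thm:exact}
Fix $\gamma\in(0,\gamma_0]$ and $r\in(0,1]$, and suppose $n/\Lambda\to\infty$. Then
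\[
\sup_P\E\,\PE(\hat\delta^*)\le(1+o(1))\,\frac{a_k\gamma^2}{\log^2(n/\Lambda)}.
\]
Suppose in addition that $s$ is fixed and, in the kernel case, that $B$ is fixed and $\mX$ is infinite. Then
\[
\M_n=(1+o(1))\,\frac{a_k\gamma^2}{\log^2(n/\Lambda)}.
\]
\end{theorem}

\begin{remark}
The limit does not depend on $r$. A main effect model that is slightly but persistently wrong is, to first order, no better than one that only bounds the residual. Also, for fixed $s$, consistency in the linear space needs only $\log p=o(n)$. \citet{meng} need the same condition when one working model is exactly right.
\end{remark}

\subsection{A Polynomial-Time Estimator}

The estimators above enumerate covers. The following rule avoids this. Let $\lambda=(\log n)/32$ and $\mB=[e^{-\gamma_0-\lambda},e^{\gamma_0+\lambda}]^k$. For $q\in\mB$, put
\[
f(q)=\lambda^{-1}\cen(\log q),\qquad\Phi(x,q)=(1,\phi(x),f(q))^{\otimes3}.
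\]
In the kernel case, $\phi(x)=K(x,\cdot)/\sqrt B$ and $\|\cdot\|$ is the Hilbert norm on tensors. In the linear case, $\phi(x)=x$ and $\|\cdot\|$ is the entrywise $\ell_{\bar p}$ norm with $\bar p=\max\{2,\log(k(1+p+k)^3)\}$.

Start from $\Sigma_0=0$. In round $i$, choose $q_i\in\mB$ such that
\begin{equation}\label{vi}
\big\langle\nabla\|\Sigma_{i-1}\|^2,\ (z_j/q_{ij}-1)_{j\le k}\otimes\Phi(x_i,q_i)\big\rangle\le1\quad\text{for all }z\in\mB.
\end{equation}
Output $f(q_i)$. Then, with $Z_{ij}=\one(A_i=j)e^{\lambda R_i}/\hat p_j(x_i)$, set
\[
\Sigma_i=\Sigma_{i-1}+(Z_{ij}/q_{ij}-1)_{j\le k}\otimes\Phi(x_i,q_i).
\]
Call the resulting estimator $\hat\delta^\dagger$. It uses none of $\gamma$, $r$ and $s$.

\begin{theorem}\label{thm:poly}
For fixed $k$, $\hat\delta^\dagger(x)$ can be computed with a number of elementary real operations and kernel evaluations that is polynomial in $n$ (and $p$). If $\Lambda\le n^{1/4}$, then
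\[
\sup_P\E\,\PE(\hat\delta^\dagger)\lesssim\frac{\gamma^2}{\log^2n}+n^{-1/32}\log n.
\]
\end{theorem}

Under the conditions of Theorem \ref{thm:exact}, this is the minimax order.

\section{Conclusion}\label{sec:conc}

A correct propensity score and a correct main effect are two routes to a consistent CATE estimate. A common noise law is a third, and Theorem \ref{thm:rate} gives the minimax risk when each of the three holds only approximately. The third route is slow: when both models stay wrong, no estimator has a worst-case error smaller than logarithmic order. It also offers little for binary outcomes, whose noise law is determined by the mean.

Several questions remain. We do not know whether the exact constant can be attained in polynomial time. We have not determined the optimal cost of adapting to unknown $r$ and $\omega$, or the dependence of \eqref{rate} on a growing $k$. The finite-sample behavior of the estimators has not been studied here.

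\appendix
\section{Proofs}

\subsection{Two basic lemmas}

Write $\bar\E\,g_i=N^{-1}\sum_{i\le N}\E g_i$ for a rule run on $N$ independent observations.

\begin{lemma}\label{lem:batch}
For convex $\varphi\ge0$, the estimator defined by a sequential rule satisfies $\E\varphi(\hat\delta(X)-\delta(X))\le\bar\E\varphi(f_i-\delta(X_i))$.
\end{lemma}

\begin{proof}
Inserting $X$ at position $i$ reproduces the joint law of everything that the rule uses in round $i$. Apply Jensen's inequality.
\end{proof}

In the next lemma we condition on all covariates. The labels are then independent, with laws $P_i$. Part (a) is the analogue of the Hellinger bound in Theorem 2 of \citet{appel}.

\begin{lemma}\label{lem:agg}
Fix an expert $\theta$, and let $H=1+\log|\Theta|$.

(a) If $P_i\in\mK_{\theta i}$ for all $i$, then $\sum_i\E\,\KL(Q_{\theta i}\|q_i)\le H$.

(b) If every law in every announced set has all its probabilities at least $a$, then for any $P_i^\circ\in\mK_{\theta i}$,
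\[
\sum_i\E\|Q_{\theta i}-q_i\|_1^2\le4H+4a^{-2}\sum_i\|P_i-P_i^\circ\|_1^2.
\]
\end{lemma}

\begin{proof}
The objective in \eqref{agg} is finite and strictly convex on the open simplex, and it diverges at the boundary. So $q_i$ exists, is unique and is positive.

Freezing the inner minimizers gives a function that lies above the objective and agrees with it at $q_i$. Hence $q_i$ minimizes this function too, which yields
\[
(1+1/N)\,q_i=\sum_{\theta'}\pi_{\theta'i}Q_{\theta'i}+\Unif/N.
\]
The total weight therefore grows by a factor of at most $1+1/N$ in each round. Consequently,
\begin{equation}\label{wealth}
\sum_i\log\{Q_{\theta i}(O_i)/q_i(O_i)\}\le H.
\end{equation}

If $Q$ minimizes $\KL(\cdot\|q)$ over a convex set containing $P$, then $\KL(P\|q)\ge\KL(P\|Q)+\KL(Q\|q)$ \citep{csiszar}. Equivalently, $\E_P\log(Q/q)\ge\KL(Q\|q)$. In case (a), this shows that the weight of $\theta$ stays positive almost surely. Taking expectations in \eqref{wealth} proves (a).

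In case (b), $q_i\ge a$ as well. Put $u=\|Q_{\theta i}-q_i\|_1$ and $u'=\|P_i-P_i^\circ\|_1$. Then $|\log(Q_{\theta i}/q_i)|\le u/a$. The preceding inequality for $P_i^\circ$ and Pinsker's inequality give
\[
\E_{P_i}\log(Q_{\theta i}/q_i)\ge u^2/2-uu'/a\ge u^2/4-u'^2/a^2.
\]
Now use \eqref{wealth} again.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take the expert that covers the function in Assumption \ref{a3}. It depends only on the covariates, and its entries satisfy
\begin{equation}\label{best}
\bar\E|v_{\theta i}-\delta(X_i)|^2\le2(\tau_n+d).
\end{equation}

\emph{Proof of \eqref{u0}.} On $\mV$ we have $|R-v_A|\le3$, so $\exp\{-(c_0/18)\mathcal L_i\}$ is concave. For such losses, exponential weighting satisfies
\[
\sum_i\{\mathcal L_i(f_i)-\mathcal L_i(v_{\theta i})\}\le(18/c_0)\log|\Theta|
\]
\citep[Section 3.3]{cbl}. Given $X_i$, put $g=v-\delta$ and $u=m-\hat m$. Since $\sum_jg_j=0$,
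\[
\E\{\mathcal L_i(v)-\mathcal L_i(\delta)\mid X_i\}=\sum_jw_jg_j^2-2u\sum_j(w_j-1)g_j.
\]
As $|w_j-1|\lesssim\gamma$, this lies between $c|g|^2-C\gamma^2u^2$ and $C|g|^2+C\gamma^2u^2$. Use the lower bound for $f_i$ and the upper bound for $v_{\theta i}$. Then apply \eqref{best}, Assumption \ref{a4} and Lemma \ref{lem:batch}.

\emph{Proof of \eqref{u1}.} Fix a round with covariate $x$, and fix $v\in\mV$. For $1\le j\le k$, the label has probability $P(j)=\frac12p_j\E[e^{\lambda(R-3)}\mid x,A=j]$. Define
\[
P^\circ(j)=\tfrac12p_j\E[e^{\lambda(R-3+v_j-v_1)}\mid x,A=1],\qquad P^\circ(0)=1-\sum_{j\ge1}P^\circ(j).
\]
The exponent lies in $[-6\lambda,0]$, so $a\le P^\circ(j)\le p_j/2$ and $P^\circ(0)\ge1/2$. Moreover, $\log\{P^\circ(j)/\hat p_j\}-\lambda v_j$ equals $\log w_j$ plus a constant. Thus $P^\circ$ belongs to the set announced for $v$, which is in particular nonempty.

Couple $\nu_{j,x}$ and $\nu_{1,x}$ optimally. Since $e^y$ is 1-Lipschitz for $y\le0$,
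\[
\|P-P^\circ\|_1\le\lambda\Big\{\osc(v-\delta(x))+\max_{j,l}W_2(\nu_{j,x},\nu_{l,x})\Big\}.
\]
Lemma \ref{lem:agg}(b) and \eqref{best} give
\[
\bar\E\|Q_{\theta i}-q_i\|_1^2\lesssim\tau_n+a^{-2}\lambda^2(\tau_n+d+\omega).
\]
By the definitions of $f_i$ and $\mK_{\theta i}$,
\[
\osc(f_i-\delta(X_i))\le\frac\gamma\lambda+\osc(v_{\theta i}-\delta(X_i))+\frac{2\|Q_{\theta i}-q_i\|_1}{a\lambda}.
\]
Finally, $a^{-4}\lesssim e^{24\lambda}$, and $(\osc(\cdot)-\gamma/\lambda)_+^2$ is convex. Lemma \ref{lem:batch} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
Put $E_n=\tau_n+d+\omega$. If $\gamma^2\le E_n$, then $\ell<2$. Since $r\le1$, bound \eqref{u0} suffices. It also suffices if $r\le1/\ell$.

In the remaining case, $e^\ell E_n\le(e+1)\gamma^2$. With $\lambda=\ell/48$,
\[
e^{24\lambda}E_n\le(e+1)\gamma^2e^{-\ell/2}\lesssim\gamma^2/\ell^2.
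\]
Then \eqref{ak} and \eqref{u1} give $\E\,\PE(\hat\delta^\lambda)\lesssim\gamma^2/\ell^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
At a given $x$, let $\Pi$ be the projection onto the ball. It is a contraction, so
\[
|\Pi\hat\delta^0-\delta|\le\min\{|\hat\delta^0-\delta|,\,2\sqrt{a_k}\gamma_0/\lambda\}+|\Pi\delta-\delta|.
\]
By \eqref{ak}, the last term is at most $\sqrt{a_k}(\osc(\hat\delta^\lambda-\delta)-\gamma_0/\lambda)_+$. Apply \eqref{u0} with $\gamma$, and \eqref{u1} with $\gamma_0$.
\end{proof}

\subsection{Lower bounds}

A \emph{local law} is a law of $(A,R)$ given $X=x$. It determines $p_j$, $m$, $\delta$ and the noise laws at $x$. It can always be extended to unconfounded potential outcomes.

We use the standard device of hiding variation among many design points. Let $X$ be uniform on a set containing $M$ points from each of $\mX_1,\dots,\mX_D$, and draw the local laws independently across points. With probability at least $1-n^2/M$, no point is sampled twice. Given distinct covariates, the responses are independent and follow the averaged local laws. So the law of the sample is within $n^2/M$, in total variation, of an i.i.d.\ sample from the averaged laws. We always let $M\to\infty$.

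\begin{lemma}\label{lem:assouad}
Let $D(t)\ge1$. Suppose that for each $x$ and $\xi=\pm1$ there is a random local law that always satisfies $|R|\le1$, $\osc(\log w)\le\gamma$, $|m-\hat m|\le r$ and $\delta=\xi tb$, and has a common noise law. If the two averaged laws satisfy $\int(\sqrt{dP_+}-\sqrt{dP_-})^2\le h^2$, then
\[
\M_n\ge a_kt^2\big(1-\sqrt{nh^2/D(t)}\big).
\]
\end{lemma}

\begin{proof}
Take a finite $D\le D(t)$, and give the sets $\mX_l$ independent uniform signs $\xi_l$. Let $\hat\xi_l$ be the average of $\langle\hat\delta(x),b\rangle/(ta_k)$ over the design points in $\mX_l$. Then
\[
\PE(\hat\delta)\ge a_kt^2D^{-1}\sum_l(\hat\xi_l-\xi_l)^2.
\]
Given the other signs, let $\Pp_\pm$ be the laws of the sample for $\xi_l=\pm1$. The Bayes risk for $\xi_l$ is
\[
\int\frac{2\,d\Pp_+\,d\Pp_-}{d\Pp_++d\Pp_-}\ge1-\mathrm{TV}(\Pp_+,\Pp_-).
\]
Subadditivity of the squared Hellinger distance gives $\mathrm{TV}(\Pp_+,\Pp_-)\le2n^2/M+\sqrt{nh^2/D}$.
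\end{proof}

\begin{lemma}\label{lem:low}
Let $\gamma>0$, $0<t\le\eta\le1/8$, $t(1+1/\gamma)\le r$ and $D(t)\ge1$. Put
\[
\lambda=\gamma/t,\qquad\rho=4(1+\lambda)\eta^{-2}e^{-(1-3\eta)\lambda}.
\]
(a) $\M_n\ge a_kt^2\big(1-\sqrt{nt^2\rho/D(t)}\big)$.

\noindent(b) If $\rho\le1/8$ and $2kt^2\rho\le\max\{d,\omega\}$, then $\M_n\ge a_kt^2/32$.
\end{lemma}

\begin{proof}
\emph{Two close densities.} Let $\kappa(y)$ be $(1-\eta-|y|)/\eta$ clipped to $[0,1]$. Define densities supported in $[-1,1]$ by
\[
g_\pm(y)=Z^{-1}\kappa(y\mp t/2)^2e^{-\lambda|y|}.
\]
They are reflections of each other, and $Z\ge\int_{-1/2}^{1/2}e^{-\lambda|y|}dy\ge1/(1+\lambda)$. They agree on $|y|\le1-3\eta$, and $\kappa$ is $\eta^{-1}$-Lipschitz. Hence
\begin{equation}\label{close}
\int(\sqrt{g_+}-\sqrt{g_-})^2\le t^2\rho,\qquad\int|g_+-g_-|\le t\rho.
\end{equation}
Let $R_\pm(u)$, $0<u<1$, be their quantile functions, and let $\Delta=R_+-R_-$. The ratio $g_+/g_-$ is nondecreasing because $\kappa$ is log-concave. The ratio $g_-(y-t)/g_+(y)=e^{\lambda(|y|-|y-t|)}$ is also nondecreasing. These likelihood ratio orderings and \eqref{close} give
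\begin{equation}\label{gap}
0\le\Delta\le t,\qquad\int_0^1\Delta\le t\rho,\qquad\int_0^1\Delta^2\le t^2\rho.
\end{equation}
Let $P_\xi$ be the local law under which $A\sim\hat p$ and, given $A=j$, $R$ has density $g_{\xi\sigma_j}$.

\emph{Proof of (a).} We write $P_+$ as an average of admissible local laws with effect $tb$. The densities
\[
\bar g_\pm(y)=g_\pm(y\pm t/2)=Z^{-1}\kappa(y)^2e^{-\lambda|y\pm t/2|}
\]
have ratio in $[e^{-\gamma},e^\gamma]$. Therefore $h_\pm=(e^\gamma\bar g_\pm-\bar g_\mp)/(e^\gamma-1)$ are probability densities, and
\[
\bar g_\pm=(e^\gamma h_\pm+h_\mp)/(e^\gamma+1).
\]
Introduce a hidden sign $S$ by $\Pp(S=\varsigma,A=j)=\hat p_je^{\gamma\one(\varsigma=\sigma_j)}/(e^\gamma+1)$. Given $S$, draw $U\sim h_S$ independently of $A$, and set $R=U+\sigma_At/2$. Averaging over $S$ gives $P_+$.

Given $S$, the noise law is common, $\delta=tb$, $|R|\le1$ and $\osc(\log w)=\gamma$. By symmetry and \eqref{gap}, the means of $\bar g_\pm$ are opposite and at most $t/2$ in absolute value. So the mean of $h_S$ is at most $(t/2)\coth(\gamma/2)\le t/2+t/\gamma$ in absolute value. It follows that $|m-\hat m|\le t+t/\gamma\le r$.

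Replacing $\sigma$ by $-\sigma$ represents $P_-$ with effect $-tb$. Lemma \ref{lem:assouad} and \eqref{close} prove (a).

\emph{Proof of (b).} Put the design on $\mX_1$. We represent $P_+$ a second time, now with $p_j=\hat p_j$, $|m-\hat m|\le t/2$ and a small effect.

Suppose $2kt^2\rho\le\omega$. Use $P_+$ itself as the local law. Its effect is $(\int\Delta)b$, which agrees with a member of $\mF$ on $\mX_1$ and has norm at most $\sqrt{a_k}\,t/8$. The centered quantile coupling shows that the squared $W_2$ distance between its noise laws is at most $\int\Delta^2\le\omega$.

Suppose instead that $2kt^2\rho\le d$. Draw a hidden $u$ uniformly from $(0,1)$. Given $u$, let $A\sim\hat p$ and
\[
R=\sigma_A\Delta(u)/2\pm\{R_+(u)+R_-(u)\}/2,
\]
with an independent fair sign. Since $R_-(u)=-R_+(1-u)$, the two possible values are $R_{\sigma_A}(u)$ and $R_{\sigma_A}(1-u)$. The average is thus $P_+$. Given $u$, the noise law is common and $\delta=\Delta(u)b$. By \eqref{gap} and the law of large numbers, with probability tending to one as $M\to\infty$,
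\[
\|\delta\|_{L_2(P_X)}^2\le2a_kt^2\rho\le\min\{d,\,a_kt^2/4\}.
\]
Some member of $\mF$ vanishes on $\mX_1$, so Assumption \ref{a3} holds on this event.

In both cases we have two priors whose sample laws merge in total variation. Under the first, $\delta=tb$. Under the second, with probability tending to one, the distribution is admissible and $\|\delta\|_{L_2}\le\sqrt{a_k}\,t/2$. On the event $\|\hat\delta\|_{L_2}\le3\sqrt{a_k}\,t/4$, the prediction error is at least $a_kt^2/16$ under the first prior. On its complement, the same holds under the second. One of these two probabilities is at least $1/2-o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
We treat the three terms separately. Let $\eta=1/8$, and let $c_2$ be a small constant.

For $\tau_n$, take $p_j=\hat p_j$, $m=\hat m$, noise density proportional to $\kappa^2$, and $\delta=\xi tb$ with $t=c_2\sqrt{\tau_n}$. Then $h^2\lesssim t^2$ and $D(t)\ge c_1n\tau_n$. Lemma \ref{lem:assouad} gives $\M_n\gtrsim\tau_n$.

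For $d$, take $p_j=\hat p_j$, $m=\hat m$ and no noise. Let $\delta=\pm\sqrt{d/k}\,b$, with independent signs at $M$ points of $\mX_1$. The unsampled points contribute a Bayes risk of at least $(1-n/M)a_kd/k$.

For the last term, assume $\gamma r>0$ and take $t=c_2\gamma\min\{r,1/\ell\}$. The conditions of Lemma \ref{lem:low} hold, and $\lambda\ge\ell/c_2$. Since $\ell\ge1$, we have $\rho\le c_3e^{-(1+\alpha)\ell}$, where $c_3\to0$ as $c_2\to0$. Also, $t^2\le\gamma^2\le e^\ell E_n$.

If $\max\{d,\omega\}\ge E_n/3$, then $t^2\rho\le3c_3\max\{d,\omega\}$, and Lemma \ref{lem:low}(b) applies. Otherwise $\tau_n\ge E_n/3$, and Assumption \ref{a5} gives
\[
nt^2\rho/D(t)\le c_1^{-1}(3e^\ell)^{1+\alpha}\rho\le1/4.
\]
Then Lemma \ref{lem:low}(a) applies. In either case $\M_n\gtrsim t^2$.
\end{proof}

\subsection{The two function spaces}

\begin{lemma}\label{lem:ent}
In both spaces, for $\zeta\le1$,
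\[
H_2(\zeta)\lesssim\Lambda/\zeta^2,\qquad H_\infty(\zeta)\lesssim(\Lambda/\zeta^2)\log(e+n/\Lambda).
\]
\end{lemma}

\begin{proof}
These are standard bounds; the second argument follows \citet{zhang}. A grid for the intercepts costs $O(\log(C\sqrt\Lambda/\zeta))$. It thus suffices to cover one scalar component without intercept.

The set of vectors $N^{-1/2}(g(x_i))_{i\le N}$ has Gaussian width at most $\sqrt{2\Lambda}$. Sudakov's inequality bounds the $\zeta$-entropy of a set by $C(\text{width}/\zeta)^2$. This gives the first claim.

For the second, fix a target $g^*$ and visit $x_1,\dots,x_N$ in order. At each point, update a current function $g$ until $|g(x_i)-g^*(x_i)|\le\zeta$. Each update uses the sign of $g^*(x_i)-g(x_i)$.

In the kernel case, start at zero and add $\pm(\zeta/B)K(x_i,\cdot)$. Each update lowers $\|g-g^*\|^2_{\mathcal H_K}$ by at least $\zeta^2/B$.

In the linear case, write $g(x)=s\langle\pi,(x,-x)\rangle$, where $\pi$ is a probability vector of length $2p$. Start from the uniform vector. To update, multiply its entries by $\exp\{\pm(\zeta/s)(x_i,-x_i)\}$ and normalize. By Hoeffding's lemma, each update lowers $\KL(\pi^*\|\pi)$ by at least $\zeta^2/(2s^2)$.

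There are therefore at most $J=\lceil2\Lambda/\zeta^2\rceil$ updates. Their positions and signs determine the approximating sequence. The number of possibilities is at most $2^J\binom{N+J}{J}\le\{2e(1+N/J)\}^J$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:lin} and \ref{cor:ker}]
Lemma \ref{lem:ent} gives Assumption \ref{a4} with $\tau_n=\sqrt{\Lambda/n}$. For Assumption \ref{a5} with $\alpha=1$, we must show $D(t)\gtrsim\Lambda/\max\{t^2,\tau_n\}$.

There is $c_4>0$, depending only on $k$, such that $x\mapsto\langle\beta,x\rangle b$ lies in $\mF$ whenever the relevant norm of $\beta$ is at most $s'=c_4s$. Take $t_0=c_4/2$.

For the linear kernel, let $e_0,e_1,\dots$ be orthonormal and let $\mX_l=\{(e_l+ue_0)/2:0\le u\le1\}$. The choice $\beta=2t\sum_l\xi_le_l$ shows that $D(t)\ge\lfloor s'^2/(4t^2)\rfloor$.

For the $L_1$ ball, we need a large cube inside the convex hull of few sign vectors. Such cubes are known \citep{gh}. We give a short proof using the $\varepsilon$-net theorem, as in \citet{naszodi}. Put
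\[
t'=\max\{t,t_0\sqrt{\tau_n}\},\qquad h=\lfloor s'^2/(4t'^2)\rfloor,\qquad J=\lfloor(\log p)/8\rfloor,\qquad D=hJ.
\]
Then $1\le h\lesssim s\sqrt n\le\sqrt p$.

Split $y\in\R^D$ into $J$ blocks of length $h$, and let $\chi$ be uniform on $\{\pm1\}^D$. By the Paley--Zygmund inequality and symmetry, each block contributes at least half its Euclidean norm to $\langle\chi,y\rangle$ with probability at least $3/32$. Hence
\[
\Pp\{\langle\chi,y\rangle\ge\|y\|_1/(2\sqrt h)\}\ge\varepsilon:=(3/32)^J\ge p^{-0.3}.
\]
For the uniform measure on a finite subset of $\R^D$, some $O((D/\varepsilon)\log(D/\varepsilon))$ of its points meet every halfspace of measure at least $\varepsilon$ \citep{hw}. For large $p$, this gives at most $p-1$ sign vectors. Comparing support functions shows that their convex hull contains $[-1,1]^D/(2\sqrt h)$.

Use these vectors as columns of a $D\times(p-1)$ matrix, padded with zeros. Let $\mX_l$ consist of the $l$th row followed by an arbitrary last coordinate. Since $s'/(2\sqrt h)\ge t$, we obtain $D(t)\ge hJ\gtrsim\Lambda/t'^2$.
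\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{Step 1: one expert is correct.} Suppose that $|v-\delta(x)|\le\zeta$ and $\gamma'\ge\gamma$. Given $x$, the variable $U=R-\delta_A(x)$ is independent of $A$, and $|\tilde R-v_A-U|\le2\zeta$. So the true law $P$ of the label satisfies
\[
G_j^\varsigma(P,u+\varsigma v_j+4\zeta)\le w_j\,\Pp(\varsigma U>u+2\zeta\mid x)\le e^{\gamma'}G_l^\varsigma(P,u+\varsigma v_l).
\]
This is \eqref{tailset}. Every announced set is closed and convex. It is also nonempty: apply the same calculation to $A\sim\hat p$ and $R=v_A-(\max v+\min v)/2$.

Choose the expert that covers $\delta$ and has $\gamma\le\gamma'\le\gamma+\zeta\gamma_0$. By Lemma \ref{lem:agg}(a),
\begin{equation}\label{kl}
\bar\E\,\KL(Q_{\theta i}\|q_i)\le\{1+H_\infty(\zeta)+\log(1/\zeta)\}/n.
\end{equation}

\emph{Step 2: every $Q$ satisfying \eqref{tailset} has $\osc(T(Q)-v)\le4\zeta+\gamma'/L$.} Write $\bar G_j^\varsigma(u)=G_j^\varsigma(Q,u+\varsigma v_j)$ and $\bar w_j=Q(A=j)/\hat p_j$. Letting $u\to-\infty$ in \eqref{tailset} and using $\sum_j\hat p_j\bar w_j=1$ gives $\bar w_j\ge e^{-\gamma_0}$. Thus $\psi(\bar w_j)=1$, and
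\[
T_j(Q)-v_j=\tfrac12(F_j^+-F_j^-),\qquad F_j^\varsigma=\int_\R\{\psi(\bar G_j^\varsigma(u))-\one(u<0)\}\,du.
\]
A shift of the variable gives
\[
F_j^\varsigma-F_l^\varsigma=4\zeta+\int_\R\{\psi(\bar G_j^\varsigma(u+4\zeta))-\psi(\bar G_l^\varsigma(u))\}\,du.
\]
By \eqref{tailset}, the integrand is at most $\gamma'/L$. It is positive only if $\bar G_j^\varsigma(u+4\zeta)>0$ and $\bar G_l^\varsigma(u)<e^{-2\gamma_0-1}$. Let $I_j^\varsigma=\{u:0<\bar G_j^\varsigma(u)<e^{-\gamma_0-1}\}$. By \eqref{tailset} again, positivity forces both $u\in I_l^\varsigma$ and $u+4\zeta\in I_j^\varsigma$. With $|I|$ denoting length,
\[
F_j^\varsigma-F_l^\varsigma\le4\zeta+(\gamma'/L)\min\{|I_j^\varsigma|,|I_l^\varsigma|\}.
\]
Apply this to $F_j^+-F_l^+$ and to $F_l^--F_j^-$. We get
\[
(T_j(Q)-v_j)-(T_l(Q)-v_l)\le4\zeta+\frac{\gamma'}{2L}(|I_j^+|+|I_j^-|).
\]
Both $I_j^+$ and $-I_j^-$ lie in $[-1-v_j,1-v_j]$. Except at finitely many $u$,
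\[
\bar G_j^+(u)+\bar G_j^-(-u)=\bar w_j>2e^{-\gamma_0-1}.
\]
So the two sets are disjoint up to a finite set, and $|I_j^+|+|I_j^-|\le2$. This proves the claim.

\emph{Step 3: stability.} For every event $S$, $|\sqrt{Q(S)}-\sqrt{q(S)}|^2\le\KL(Q\|q)$. The map $y\mapsto\psi(y^2)$ is Lipschitz on $[0,\infty)$ with constant $2e^{(L+2\gamma_0+1)/2}/L$. Hence
\[
\osc(T(Q)-T(q))\lesssim e^{L/2}\sqrt{\KL(Q\|q)}.
\]
Combine this with Step 2, \eqref{kl}, \eqref{ak}, Minkowski's inequality and Lemma \ref{lem:batch}:
\[
\sqrt{\E\,\PE(\hat\delta^*)/a_k}\le\frac\gamma L+C\zeta+Ce^{L/2}\sqrt{\frac{1+H_\infty(\zeta)+\log(1/\zeta)}n}.
\]
By Lemma \ref{lem:ent}, the fraction under the root is $O(L_n^5e^{-L_n})$. The right side is therefore $\gamma/L+O(L_n^{-2})=(1+o(1))\gamma/L_n$.

\emph{Step 4: the lower bound.} For small $t$, the intercept gives $D(t)\ge1$. In the linear case with $p\ge3$, use all sign vectors of length $\lfloor\log_2(p-1)\rfloor$ as columns, and leave the last coordinate free. This gives $D(t)\ge\lfloor\log_2(p-1)\rfloor$. Since $s$ and $B$ are fixed, $\Lambda/D(t)$ is bounded in both cases.

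Fix $\eta\in(0,1/8]$, and take $t=(1-4\eta)\gamma/L_n$ in Lemma \ref{lem:low}(a). Its conditions hold for large $n$, and
\[
nt^2\rho/D(t)=O\big(L_ne^{-\eta L_n/(1-4\eta)}\big)\to0.
\]
Thus $\liminf L_n^2\M_n\ge(1-4\eta)^2a_k\gamma^2$. Let $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:poly}}

\emph{Computation.} The left side of \eqref{vi} has the form $\langle\Psi(q),z-q\rangle$ for a continuous map $\Psi:\mB\to\R^k$. By Brouwer's theorem, the map sending $q$ to the projection of $q+\Psi(q)$ onto $\mB$ has a fixed point. At that point $\max_{z\in\mB}\langle\Psi(q),z-q\rangle=0$.

This maximum is Lipschitz in $q$. Its Lipschitz constant and the diameter of $\mB$ are polynomial in $n$ (and $p$). For fixed $k$, a grid of polynomial size therefore contains a solution of \eqref{vi}. In the linear case the tensors have polynomial dimension. In the kernel case it suffices to evaluate
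\[
\langle\Phi(x,q),\Phi(x',q')\rangle=\{1+K(x,x')/B+\langle f(q),f(q')\rangle\}^3.
\]

\emph{Moment bounds.} For $\bar p\ge2$, the $\ell_{\bar p}$ norm satisfies
\[
\|\Sigma+V\|^2\le\|\Sigma\|^2+\langle\nabla\|\Sigma\|^2,V\rangle+(\bar p-1)\|V\|^2
\]
\citep{dumbgen}. A Hilbert norm satisfies it with $\bar p=2$. Each increment of $\Sigma_i$ has norm $O(e^{2\lambda})$; in the linear case we use $\|\cdot\|\le e\|\cdot\|_\infty$. Given $X_i$ and the past, $Z_i$ has mean $z(X_i)\in\mB$, with $z$ as in \eqref{tilt}. So \eqref{vi} yields $\E\|\Sigma_N\|^2\lesssim N\bar p\,e^{4\lambda}$.

Fix two arms $j,l$. Dropping the index of the round, put
\[
y_j=z_j(X)/q_j,\qquad g=\{f_j(q)-f_l(q)\}-\{\delta_j(X)-\delta_l(X)\}.
\]
For $u\in\{0,2,3\}$, $g^u$ is a fixed linear functional of $\Phi(X,q)$. Its coefficients have $\ell_1$ norm $O(s^3)$ in the linear case, and Hilbert norm $O(\Lambda^{3/2})$ in the kernel case. Hence
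\begin{equation}\label{mom}
|\bar\E(y_j-1)g^u|,\ |\bar\E(y_l-1)g^u|\le\beta:=Ce^{2\lambda}\Lambda^{3/2}n^{-1/2}\lesssim n^{-1/16}.
\end{equation}

\emph{From moments to risk.} By \eqref{tilt}, $y_j/y_l=e^{h-\lambda g}$ with $h=\log(w_j/w_l)\in[-\gamma,\gamma]$. Therefore
\[
y_l-y_j=(y_j+y_l)\tanh\{(\lambda g-h)/2\}.
\]
The estimator does not use $\gamma$, so we may replace $\gamma$ by $\max\{\gamma,\gamma_0n^{-1/64}\}$. With $\vartheta=2\gamma/\lambda$,
\[
g^3\tanh\{(\lambda g-h)/2\}\ge\vartheta\tanh(\gamma/2)\,(g^2-2\vartheta^2).
\]
Indeed, if $|g|>\vartheta$, the left side is at least $|g|^3\tanh(\gamma/2)$. If $|g|\le\vartheta$, it can be negative only when $|\lambda g-h|\le\gamma$, so it is at least $-\vartheta^3\tanh(\gamma/2)$.

Multiply by $y_j+y_l$, apply $\bar\E$ and use \eqref{mom}. This gives
\[
\bar\E g^2\le2\vartheta^2(1+\beta)+\beta+\frac{\beta}{\vartheta\tanh(\gamma/2)}\lesssim\frac{\gamma^2}{\log^2n}+n^{-1/32}\log n.
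\]
The last term also absorbs the enlargement of $\gamma$. For $v\in\R_0^k$ we have $|v|^2=k^{-1}\sum_{j<l}(v_j-v_l)^2$. Sum over pairs of arms and apply Lemma \ref{lem:batch}. \qed

\end{document}
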